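# Sharp Asymptotics for the Shortest Partial Scan in Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a planar robot must rotate an offset scalar sensor before it can certify a descent direction or approximate stationarity. The measurements come from one prescribed circular arc of angle $\bar\alpha$ and radius $\rho$. The only prior information is a bound $M_3$ on the third derivative of the field in the sensing disk. The answer is governed by the largest gradient of a field that vanishes on the arc. In units of $M_3\rho^2$, we prove that this quantity equals $2/(3\bar\alpha)+(\pi+2)/4+O(\bar\alpha)$ for short scans. For nearly complete scans, it exceeds $1/6$ by $(2-\sqrt2)(2\pi-\bar\alpha)^3/192$ to leading order. These expansions give the shortest reliable scan in both limits. For short scans, an explicit eight-bearing rule comes arbitrarily close to the optimal angle in ratio, and uses an order-optimal number of measurements under Gaussian noise.

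## I. Introduction

A robot with a single scalar sensor must move that sensor to learn which way a source lies. Extremum-seeking controllers do this with a persistent oscillation [2], [3]. Other schemes estimate derivatives from a dedicated maneuver of the vehicle [4] or of an actuated sensor [5]. Wang and Sitaldin [1] proposed to rotate an offset sensor through only part of a circle, stopping once a gradient confidence set supports a decision. They proved that even a complete scan has worst-case gradient error at least $M_3\rho^2/6$, and they gave a sufficient condition for a partial scan to terminate. Their lower bound does not depend on the scan angle. It therefore leaves open how much information the omitted arc contains, and how short a scan can be.

Related error bounds appear in derivative-free optimization. The standard bounds for quadratic models require a poised sample set [6], and a subset of a circle is never poised for quadratics. Sharp bounds are known for function values in linear interpolation and extrapolation [7], and bias bounds are known for designs spread over a whole sphere [8]. Optimal designs on a partial circle are known for exact trigonometric models [9], which have no Taylor remainder. Our reduction to fields with zero data is the standard one of optimal recovery [10]. To our knowledge, the resulting extremal problem on a circular arc has not been studied.

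We work in the field class of the lower bound in [1]. Let $\varepsilon$ be the stationarity tolerance, let $\eta$ be the descent margin, and set
$$
\mu:=\frac{M_3\rho^2}{(1-\eta)\varepsilon}.
$$
The paper makes three contributions.

1. We obtain two-term expansions, with exact constants, for the gradient resolution of short scans and of nearly complete scans (Theorems 2 and 3).
2. We deduce that some partial scan supports a reliable decision if and only if $\mu<3$. As $\mu\to0$, the shortest angle is $\frac43\mu+\frac23(\pi+2)\mu^2+O(\mu^3)$. By comparison, the termination condition of [1] cannot hold below $4(\mu/3)^{1/4}$.
3. For every $K>4/3$, all sufficiently small $\mu$, and $\bar\alpha\ge K\mu$, we determine the number of Gaussian measurements required, up to a factor depending only on $K$ (Theorem 4). Its noise term scales as $\bar\alpha^{-8}$.

## II. Resolution of a Partial Scan

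### A. Scan and Decision Setup

Let $\varphi(t)=[\cos t\ \ \sin t]^\top$. The robot center stays at $p$, and the sensor visits points $p+\rho\varphi(t)$. Bearings are measured from the middle of the prescribed arc, so $|t|\le a:=\bar\alpha/2$, where $\bar\alpha\in(0,2\pi]$. Write $g=\nabla F(p)$.

**Assumption 1.** The field $F$ is $C^3$ on the closed disk of radius $\rho$ about $p$, and $\|D^3F\|\le M_3$ on this disk. Nothing else is known about $F$.

Subscripts on $F$ denote directional derivatives. The norm is the operator norm, which equals $\max_{\|v\|=1}|F_{vvv}|$ by Banach's theorem on symmetric forms [11].

**Assumption 2.** The measurements are $\mathsf y_i=F(p+\rho\varphi(t_i))+w_i$, where the $w_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$ is known. The bearings $t_i\in[-a,a]$ and the stopping time may depend on past measurements and on independent randomness.

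Fix $\varepsilon>0$, $\eta\in(0,1)$, and $\delta\in(0,1/4]$. A scan ends with one of two decisions:

- *Stop*, which is correct if $\|g\|\le\varepsilon$.
- *Move along a unit vector $d$*, which is correct if $g^\top d\le-\eta\max\{\varepsilon,\|g\|\}$.

These are the guarantees delivered by the stopping rule of [1]. A rule is *reliable* if, for every field in Assumption 1, it terminates almost surely and is correct with probability at least $1-\delta$.

*Problem Statement:* Determine the infimum $\alpha^\star$ of the scan angles that admit a reliable rule, and the number of measurements such a rule needs.

In all proofs we replace $F$ by $F(p+\rho z)/(M_3\rho^3)$. Then $p=0$, $\rho=M_3=1$, and $(1-\eta)\varepsilon=1/\mu$. Let $\mathscr F$ be the normalized class, put $f(t)=F(\varphi(t))$, and identify $z=(x,y)$ with $x+iy$ when convenient. Call $F\in\mathscr F$ *invisible* if $f=0$ on $[-a,a]$. The *resolution* of the scan is
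$$
\boxed{\mathcal R(\bar\alpha):=\sup\{\|\nabla F(0)\|:F\text{ invisible}\}.}\tag{1}
$$
It is nonincreasing in $\bar\alpha$. If two fields in $\mathscr F$ agree on the arc, half their difference is invisible. Their gradients thus differ by at most $2\mathcal R(\bar\alpha)$.

### B. Bounds for Every Scan Angle

For a unit vector $u$, Taylor's formula gives
$$
u^\top g=\frac{F(u)-F(-u)}2-\frac14\int_{-1}^1(1-|s|)^2F_{uuu}(su)\,ds.\tag{2}
$$
Together with the cubic $x(1-\|z\|^2)/6$ from [1], this shows that $\mathcal R(2\pi)=1/6$. A short arc contains no antipodal pair, so it requires a different identity. Define
$$
W(z):=\nabla F(z)-\nabla^2F(z)z,
$$
the linear extrapolation of the gradient from $z$ to the center. Let $N=\varphi(t)$ and $T=\varphi'(t)$, and put $W_N(t)=N^\top W(N)$ and $W_T(t)=T^\top W(N)$.

**Lemma 1 (Identities along the circle).** *For $F\in\mathscr F$, the map $W$ is $1$-Lipschitz on the disk, and*
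$$
W(z)=g-\int_0^1s\,D^3F(sz)[z,z,\cdot]\,ds,\qquad \|W(z)-g\|\le\tfrac12.\tag{3}
$$
*With derivatives of $F$ evaluated at $N$,*
$$
f'''+4f'=F_{TTT}+3W_T,\tag{4}
$$
$$
W_T'=-W_N-F_{TTN},\qquad W_N'=W_T-F_{TNN}.\tag{5}
$$

*Proof.* We have $W(0)=g$ and $DW(z)v=-D^3F(z)[v,z,\cdot]$. This gives the Lipschitz bound and (3). It also gives (5), since $N'=T$ and $T'=-N$. Finally, $f'=F_T$, $f''=F_{TT}-F_N$, and $f'''=F_{TTT}-3F_{TN}-F_T$. Since $W_T=F_T-F_{TN}$, (4) follows. ∎

For an invisible field, (3) and (4) imply
$$
|W_T(t)|\le\tfrac13,\qquad |\varphi'(t)^\top g|\le\tfrac56\qquad(|t|\le a).\tag{6}
$$
Thus even an arbitrarily short noiseless scan determines the gradient component across the heading with bounded error. Only the component along the heading deteriorates.

**Proposition 1 (Explicit bounds).** *For $0<\bar\alpha\le2\pi$,*
$$
\frac16\le\mathcal R(\bar\alpha)\le\frac2{3\bar\alpha}+\frac{14}9.
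$$
*If $\bar\alpha<\pi$, then also $\mathcal R(\bar\alpha)\ge\cos^5a/(3\sin a)$.*

*Proof.* The first inequality follows from monotonicity. Let $F$ be invisible. By (6) and the mean value theorem, $|W_T'|\le1/(3a)$ at some scanned bearing. There, (5) gives $|W_N|\le X:=1+1/(3a)$. Hence (3) gives
$$
\|g\|\le\sqrt{X^2+\tfrac19}+\tfrac12\le X+\tfrac59 .
$$

For the last claim, let $\phi(y)=\sqrt{1-y^2}$ on $|y|\le\sin a$. Extend it as a $C^3$ function with constant third derivative on each side. Then $|\phi'''|\le3\sin a/\cos^5a$, so the field $(x-\phi(y))\cos^5a/(3\sin a)$ is invisible. ∎

### C. Resolution and Scan Decisions

Definition (1) refers to exact data on the whole arc. The next lemma shows that finitely many inexact values are almost as informative.

**Lemma 2 (Stability).** *Fix $\bar\alpha$ and $\xi>0$. There are $\nu>0$ and a finite set $S\subset[-a,a]$ such that every $F\in\mathscr F$ with $|f|\le\nu$ on $S$ satisfies $\|g\|\le\mathcal R(\bar\alpha)+\xi$.*

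*Proof.* Let $\nu\le1$, and let $S$ contain five fixed bearings in $(-a,a)$. Subtracting a multiple of $\|z\|^2-1$ changes none of $f$, $g$, and $D^3F$. We may therefore assume that the quadratic Taylor polynomial $Q$ of $F$ at $0$ is harmonic. Such a polynomial is determined by five values on the circle, and $|F-Q|\le1/6$. Hence $\|F\|_{C^3}$ is bounded by a constant depending only on $a$. In particular, a sufficiently fine $S$ ensures that $|f|\le2\nu$ on $[-a,a]$.

For small $h>0$, the disk automorphism $\Psi(z)=(z+h)/(1+hz)$ is within $O(h)$ of the identity in $C^3$. On the circle it multiplies $\tan(t/2)$ by $(1-h)/(1+h)$. Thus $|F\circ\Psi|\le2\nu$ at all bearings $|t|\le a+2h'$, for some $h'\in(0,h]$ depending only on $a$ and $h$.

Average $F\circ\Psi$ over rotations, using a smooth probability density supported in $[-h',h']$. The result $F_1$ satisfies $\|D^3F_1\|\le1+O(h)$ and $\nabla F_1(0)=g+O(h)$. Its trace $f_1$ has $C^3$ norm at most $C_h\nu$ on $[-a-h',a+h']$.

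Subtract from $F_1$ the product of $f_1(\arg z)$ and a smooth cutoff. Choose the cutoff to equal one on the scanned arc, and to vanish near the origin and outside this larger range of bearings. The resulting field vanishes on the scanned arc, so
$$
\|g\|\le\big(1+O(h)+C_h'\nu\big)\mathcal R(\bar\alpha)+O(h).
$$
Choose first $h$, then $\nu$, and then $S$. ∎

**Theorem 1 (Decision threshold).** *Let Assumptions 1 and 2 hold. If $2\mu\mathcal R(\bar\alpha)<1$, there is a reliable rule that takes a fixed finite number of measurements in one sweep. If $2\mu\mathcal R(\bar\alpha)>1$, there is no reliable rule, even when $\sigma=0$.*

*Proof.* In the first case, apply Lemma 2 with $2(\mathcal R+\xi)\le(1-\eta)\varepsilon$. Repeat the measurement at each bearing of $S$ often enough that, with probability at least $1-\delta$, all averages have error at most $\nu$. Let $\mathcal C$ be the closure of the set of center gradients of fields in $\mathscr F$ that match the averages within $\nu$.

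On this event, $\mathcal C$ is convex and contains $g$. By Lemma 2 applied to half-differences, its diameter is at most $(1-\eta)\varepsilon$. Let $\gamma^-$ and $\gamma^+$ be the smallest and largest norms in $\mathcal C$. Stop if $\gamma^+\le\varepsilon$. Otherwise,
$$
\gamma^-\ge\gamma^+-(1-\eta)\varepsilon\ge\eta\gamma^+ .
$$
As in [1, Prop. 2], take $d=-g^\sharp/\|g^\sharp\|$, where $g^\sharp$ is the projection of $0$ onto $\mathcal C$. The projection inequality gives $g^\top d\le-\gamma^-\le-\eta\max\{\varepsilon,\|g\|\}$.

In the second case, take an invisible $H$ with $\nabla H(0)=hu$, where $\|u\|=1$ and $2h>(1-\eta)\varepsilon$. Choose $c\in[0,\eta\varepsilon)$ with $c+2h>\varepsilon$. The fields $F_\pm=(c+h)u^\top z\pm H$ produce identically distributed data. Stopping is the only correct decision for $F_-$ and is incorrect for $F_+$. Every rule therefore fails on one of them with probability at least $1/2$. ∎

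The problem is now to compute $\mathcal R$. The next two sections do this at the two ends of its domain.

## III. Short Scans

Proposition 1 identifies the leading term of $\mathcal R$ as $\bar\alpha\to0$. The next term depends on how the components of $D^3F$ constrain each other.

**Theorem 2 (Resolution of a short scan).** *As $\bar\alpha\to0$,*
$$
\boxed{\mathcal R(\bar\alpha)=\frac{2}{3\bar\alpha}+\frac\pi4+\frac12+O(\bar\alpha).}\tag{7}
$$

*Proof.* **Upper bound.** Let $a<1/6$, and let $F$ be invisible. After a change of sign, $W_N(0)\ge0$. On the arc, put $A=F_{TTT}=-3W_T$. The vector $D^3F[T,T,\cdot]$ has norm at most one, so $A^2+F_{TTN}^2\le1$. By (5) and (6), $|W_N'|\le4/3$. With $m=W_N(0)-4a/3$, it follows that
$$
A'=3(W_N+F_{TTN})\ge3\big(m-\sqrt{1-A^2}\big).
$$
If $m>1/(3a)$, then $A$ is increasing, and separation of variables gives
$$
6am\le\int_{-1}^1\frac{m\,dA}{m-\sqrt{1-A^2}}\le2+\frac{\pi}{2(m-1)}\le2+\frac{3\pi a}{2(1-3a)}.
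$$
In all cases, therefore, $W_N(0)\le1/(3a)+\pi/4+O(a)$. The upper bound follows from $\|g\|\le\sqrt{W_N(0)^2+1/9}+1/2$.

**Lower bound.** We construct a field for which $A^2+F_{TTN}^2\le1$ is nearly tight along the arc, and (3) is nearly tight along the middle radius.

*Step 1: A harmonic field.* Let $q=\tan(a/2)$ and
$$
Z(z)=\frac{z-1}{q(z+1)}.
$$
This maps the disk onto the left half-plane. It maps the arc onto the segment $Z=i\tau$, where $\tau=\tan(t/2)/q\in[-1,1]$.

Let $J(z)$ be the root of $J-1/J=2Z(z)$ in the unit disk; this is an inverse Joukowski map. It is holomorphic and has positive real part. It extends continuously to the closed disk, with $J(-1)=0$, and
$$
J=\sqrt{1-\tau^2}+i\tau\quad\text{on the arc}.\tag{8}
$$
Define $\Phi$ by $\Phi'''=J$ and $\Phi(1)=\Phi'(1)=\Phi''(1)=0$. Then $\operatorname{Re}\Phi$ is $C^3$ on the closed disk, and $\|D^3\operatorname{Re}\Phi\|=|J|$.

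*Step 2: Saturating the radius.* With $x_+=\max\{x,0\}$, put
$$
\zeta(x)=\frac{1-x_+}{q(1+x_+)},\qquad j(x)=\frac1{\max\{1,2\zeta(x)-1\}}.
$$
We have $|Z(x+iy)|\ge\zeta(x)$ and $2|Z|\le1+1/|J|$. Hence $|J(x+iy)|\le j(x)$. By (8), this forces $j=1$ on $[\cos a,1]$.

Let $U'''=1-j$, with $U=0$ on $[\cos a,1]$, and set $V=\operatorname{Re}\Phi+U(x)$. Then $\|D^3V\|\le1$, and $V=\operatorname{Re}\Phi$ on the arc.

For $x\in[0,1]$, we have $J(x)=\sqrt{1+\zeta^2}-\zeta\ge1/(2\zeta+1)$. Therefore
$$
j(x)-J(x)\le\min\{1,\zeta^{-2}\}\le\min\Big\{1,\frac{4q^2}{(1-x)^2}\Big\}.
$$
Since $V_x$ and $V_{xx}$ vanish at $(1,0)$,
$$
V_x(0)=\int_0^1x\,(1-j+J)\,dx\ge\tfrac12-4q.\tag{9}
$$

*Step 3: Cancelling the trace.* Parametrize the arc by $z(y)=\sqrt{1-y^2}+iy$. Define
$$
k=\frac1{3a}+(1-2a)\frac\pi4,\qquad F=(1-2a)V+kx-\phi(y),
$$
where
$$
\phi(y)=(1-2a)\operatorname{Re}\Phi(z(y))+k\sqrt{1-y^2}\qquad(|y|\le\sin a).
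$$
Extend $\phi$ with constant third derivative on each side. Then $F$ is $C^3$ and vanishes on the arc.

Uniformly on the arc, $y=a\tau+O(a^3)$ and $dy/d\tau=a+O(a^3)$. Also,
$$
z'=i-y+O(a^3),\qquad z''=-1+O(a^2),\qquad z'''=-3y+O(a^3),
$$
while $\Phi'=O(a^2)$ and $\Phi''=ia\int_0^\tau J\,d\tau+O(a^2)$. Substituting these and (8) into
$$
(\Phi\circ z)'''=J(z')^3+3\Phi''z'z''+\Phi'z'''
$$
gives $\operatorname{Re}(\Phi\circ z)'''=\tau+3a\,\omega(\tau)+O(a^2)$, where
$$
\omega(\tau)=\tau\sqrt{1-\tau^2}+\int_0^\tau\sqrt{1-s^2}\,ds .
$$
Consequently,
$$
\phi'''=-2a\tau+3a(1-2a)\Big(\omega(\tau)-\frac\pi4\tau\Big)+O(a^2).
$$
Since $\sqrt{1-s^2}$ decreases on $[0,1]$, we have $\pi/4\le\omega(\tau)/\tau\le2$. As $3(2-\pi/4)<4$, it follows that $|\phi'''|\le2a+O(a^2)$. Hence $\|D^3F\|\le1+O(a^2)$.

By (9), $F_x(0)\ge1/(3a)+\pi/4+1/2-O(a)$. Dividing $F$ by $1+O(a^2)$ makes it invisible and changes this value by $O(a)$. ∎

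The three terms of (7) have separate origins. The first comes from the range of $F_{TTT}$ between the ends of the arc. The term $\pi/4$ is the mean of $\sqrt{1-\tau^2}$, the room left for $F_{TTN}$. The term $1/2$ is the cost of extrapolating from the circle to its center.

## IV. Nearly Complete Scans

### A. Two Auxiliary Inequalities

The first inequality bounds how far a function can rise inside an unobserved interval. Its extremal is the classical perfect B-spline of Louboutin and Schoenberg [12]. We include a short proof.

**Lemma 3 (Largest hidden bump).** *Let $\psi\in C^3[-1,1]$ satisfy $|\psi'''|\le1$, with $\psi=\psi'=\psi''=0$ at $\pm1$. Then*
$$
|\psi|\le c_*:=\frac{2-\sqrt2}{12}.
$$
*Smooth functions of this kind with compact support in $(-1,1)$ can have $\psi(0)$ arbitrarily close to $c_*$.*

*Proof.* Let $\psi_*$ be the even function that equals $\frac16(1+t)^3-\frac13(t+1/\sqrt2)_+^3$ on $[-1,0]$. It is $C^2$, satisfies the boundary conditions, and has maximum $\psi_*(0)=c_*$. Its third derivative takes the values $1,-1,1,-1$ on the four intervals cut by $0$ and $\pm1/\sqrt2$. The third derivative of $h=\psi_*-\psi$ has the same weak signs.

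Fix $x$. Let $Q$ be the quadratic interpolating $k(t)=\frac12(x-t)_+^2$ at these three points. Since $k'$ is concave, the third divided differences of $k$ are nonpositive. Thus $k-Q$ also has weak signs $+,-,+,-$. Integration by parts gives
$$
h(x)=\int_{-1}^1(k-Q)h'''\,dt\ge0 .
$$
The same argument applies to $-\psi$. For the last claim, mollify $\lambda^3\psi_*(t/\lambda)$, extended by zero, with $\lambda<1$ close to one. ∎

The second inequality will certify the norm of a third derivative.

**Lemma 4 (A family of bounded cubics).** *If $b^2\le1-2|m|$ and $c^2+s^2=1$, then $|c^3+3mcs^2+bs^3|\le1$.*

*Proof.* It suffices to bound $c^3+\frac32(1-b^2)cs^2+bs^3$ for $b,c,s\in[0,1]$. If $s\ge3c$, this increases with $b$, so it is at most $c^3+s^3\le1$. Otherwise $c>1/4$, and its maximum over $b$ is
$$
\frac32c-\frac12c^3+\frac{s^4}{6c}=1-\frac{(1-c)^2(2c^2+4c-1)}{6c}\le1.\qquad∎
$$

### B. The Cost of a Gap

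One might expect a sufficiently long arc to be as informative as the whole circle. This never happens, but the loss is only of third order.

**Theorem 3 (Resolution of a nearly complete scan).** *As $\bar\alpha\to2\pi$,*
$$
\boxed{\mathcal R(\bar\alpha)=\frac16+\frac{2-\sqrt2}{192}(2\pi-\bar\alpha)^3+O\big((2\pi-\bar\alpha)^4\big).}\tag{10}
$$
*In particular, $\mathcal R(\bar\alpha)>1/6$ for every $\bar\alpha<2\pi$.*

*Proof.* Put $\beta=\pi-a$, and rotate the frame so that the gap is $|t|<\beta$. We must show that $\mathcal R=1/6+c_*\beta^3/2+O(\beta^4)$. All implied constants below are absolute.

**Upper bound.** Let $F$ be invisible with $\|g\|>1/6$, and let $u=g/\|g\|$. By (2), one of $\pm u$ lies in the gap. After a change of sign, $u=\varphi(t_0)$ with $|t_0|<\beta$, and $F(-u)=0$. Then (2) reads
$$
\|g\|=\frac16+\frac{f(t_0)}2-\frac I4,\qquad I=\int_{-1}^1(1-|s|)^2\big(1+F_{uuu}(su)\big)\,ds\ge0.\tag{11}
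$$

By Proposition 1 and (3), $W=O(1)$. Hence (4) and (5) give $f'''+4f'=O(1)$ and $W_T'=O(1)$. Since $f$, $f'$, and $f''$ vanish at $\pm\beta$, variation of constants gives $f'=O(\beta^2)$ and $f=O(\beta^3)$ in the gap. As $\|g\|>1/6$, (11) implies $I=O(\beta^3)$.

Let $v=\varphi'(t_0)$. Then $v^\top g=0$ and $F_{uuv}^2\le1-F_{uuu}^2\le2(1+F_{uuu})$. Use (3), and apply the Cauchy–Schwarz inequality on $[0,1-\beta]$:
$$
|W_T(t_0)|\le\int_0^1|F_{uuv}(su)|\,ds\le\beta+\sqrt{2I/\beta}=O(\beta).
$$
Thus $W_T=O(\beta)$ throughout the gap, and (4) now gives $|f'''|\le1+O(\beta)$ there. Lemma 3 yields $f(t_0)\le c_*\beta^3(1+O(\beta))$. Substitution into (11) proves the upper bound.

**Lower bound.** We start from a different extremal field for the complete scan than the cubic of [1]. Introduce polar coordinates about the exterior point $(2,0)$:
$$
z=(2,0)-r\varphi(\theta),\qquad \|z\|^2-1=r^2-4r\cos\theta+3.
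$$
On the disk, $1\le r\le3$ and $|\sin\theta|\le1/2$.

List the components of a third derivative in the orthonormal polar frame by increasing number of angular arguments. For a function $r^nA(\theta)$, direct differentiation gives
$$
r^{n-3}\Big(n(n-1)(n-2)A,\ \ (n-1)(n-2)A',\ \ (n-2)(A''+nA),\ \ A'''+(3n-2)A'\Big).\tag{12}
$$
The field $F_0=r(r^2-4r\cos\theta+3)/6$ vanishes on the whole circle. By (12), its components are $(1,0,m_0,b_0)$, where
$$
m_0=\frac12\Big(1-\frac1{r^2}\Big),\qquad b_0=\frac{2\sin\theta}r .
$$
Since $b_0^2\le r^{-2}=1-2m_0$, Lemma 4 shows that $F_0\in\mathscr F$. Near $\theta=0$, the last component can still grow to $1/r$. We use this room to insert a bump.

The ends of the gap have polar angles $\pm\beta_1$, where $\tan\beta_1=\sin\beta/(2-\cos\beta)$. Thus $\beta_1=\beta+O(\beta^3)$. Each ray with $|\theta|<\beta_1$ enters the disk through the gap and leaves it at
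$$
r_+(\theta)=2\cos\theta+\sqrt{4\cos^2\theta-3}\le3.
$$
Take a smooth, compactly supported $\psi$ from Lemma 3 with $\psi(0)\ge c_*-\beta$. For a constant $C$, define
$$
B(\theta)=\tfrac12(1-C\beta)\beta_1^3\,\psi(\theta/\beta_1),\qquad F=F_0+r\big(r_+(\theta)-r\big)B(\theta).
$$
This field vanishes on the scanned arc and equals $F_0$ for $|\theta|\ge\beta_1$.

The added term contains only the powers $n=1,2$. By (12), the components of $D^3F$ in the sector $|\theta|<\beta_1$ are therefore $(1,0,m,b)$, where
$$
m=m_0+O(\beta),\qquad b=\frac{r_+-r}{r^2}B'''+O(\beta).
$$
The implied constants do not depend on $C$ as long as $0\le C\beta\le1$. Since $0\le r_+-r\le2r$,
$$
|b|\le\frac{1-C\beta}{r}+O(\beta),\qquad 1-2|m|=\frac1{r^2}+O(\beta).
$$
For a sufficiently large fixed $C$ and all small $\beta$, Lemma 4 applies, so $F$ is invisible.

The center of the disk is $(r,\theta)=(2,0)$, and there $\partial_x=-\partial_r$. Hence
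$$
F_x(0)=\tfrac16+B(0)\ge\tfrac16+\tfrac12c_*\beta^3-O(\beta^4).
$$
This proves (10). The last assertion follows by monotonicity. ∎

## V. Consequences for Scan Design

### A. The Shortest Reliable Scan

**Corollary 1 (Shortest scan).** *Under Assumptions 1 and 2, some angle $\bar\alpha<2\pi$ admits a reliable rule if and only if $\mu<3$. Moreover, uniformly in $\sigma$ and $\delta$,*
$$
\alpha^\star=\frac43\mu+\frac{2(\pi+2)}3\mu^2+O(\mu^3)\qquad(\mu\to0),\tag{13}
$$
$$
2\pi-\alpha^\star\sim\Big[16(2+\sqrt2)\Big(\frac3\mu-1\Big)\Big]^{1/3}\qquad(\mu\uparrow3).\tag{14}
$$

*Proof.* By Theorem 1, an angle suffices if $\mathcal R<1/(2\mu)$ and fails if $\mathcal R>1/(2\mu)$. By Theorem 3, $\mathcal R>1/6$ on $(0,2\pi)$, with limit $1/6$ at $2\pi$. This proves the first claim. Since $\mathcal R$ is monotone, inverting (7) and (10) at the level $1/(2\mu)$ gives (13) and (14). ∎

Because of the cube root in (14), a small relaxation of the tolerance saves a much larger angle.

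For comparison, the termination condition in [1, Thm. 2] requires $\sqrt{\kappa_m}\ge2\mu/3$, even without noise. Here $\kappa_m$ is the least eigenvalue of its normalized five-parameter regression matrix. The trigonometric polynomial $(1-\cos t)^2/2$ has a first harmonic of unit amplitude and is at most $\bar\alpha^4/128$ on the arc. Hence $\sqrt{\kappa_m}\le\bar\alpha^4/128$, and that condition forces
$$
\bar\alpha\ge4(\mu/3)^{1/4}.\tag{15}
$$

The shorter scans can be used in the full strategy of [1]. Under its global assumptions, $\nabla F$ is $L$-Lipschitz and the initial field-value gap is at most $\Delta_0$. A correct move of length $\eta\varepsilon/L$ lowers $F$ by at least $\eta^2\varepsilon^2/(2L)$. Dividing the failure probability among the episodes, as in [1, Thm. 3], preserves the bound of $\lceil2L\Delta_0/(\eta\varepsilon)^2\rceil$ moves.

### B. Point Estimation

Let $\mathcal E(\bar\alpha)$ be the least worst-case Euclidean error of a gradient estimator that sees the whole noiseless arc. The bound of [1, Lemma 1] is $\mathcal E(2\pi)\ge M_3\rho^2/6$.

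**Proposition 2 (Minimax gradient error).** *Under Assumption 1,*
$$
\mathcal E(2\pi)=\frac{M_3\rho^2}{3\sqrt3},\qquad \mathcal E(\bar\alpha)=M_3\rho^2\Big(\frac2{3\bar\alpha}+\frac{\pi+2}4+O(\bar\alpha)\Big)\quad(\bar\alpha\to0).
$$

*Proof.* The pairs $\pm F$ of invisible fields give $\mathcal E\ge\mathcal R$. By (6), the gradients consistent with given data lie in a rectangle with half-sides $\mathcal R$ and $5/6$. Its center has error at most $\sqrt{\mathcal R^2+25/36}$, so (7) gives the second formula.

For a complete scan, the consistent gradients form a set of diameter at most $1/3$. By Jung's theorem [13], a planar set of diameter $D$ lies in a disk of radius $D/\sqrt3$. This gives the upper bound.

For the lower bound, let $u_j=\varphi(2\pi j/3)$ and
$$
F_j(z)=\frac1{3\sqrt3}\Big[(1-\|z\|^2)\,u_j^\top z+\frac16\operatorname{Re}z^3\Big],\qquad j=0,1,2.
$$
For a unit vector $v$ with $c=u_j^\top v$, we have $(F_j)_{vvv}=(4c^3-9c)/(3\sqrt3)\in[-1,1]$. The three fields thus belong to $\mathscr F$, and they agree on the circle. Their gradients form an equilateral triangle of circumradius $1/(3\sqrt3)$. ∎

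Jung's theorem and a regular simplex are used in the same way in [14], for linear queries with adversarial errors. Here the errors must also be generated by admissible fields, and the third harmonic makes this possible.

### C. An Eight-Bearing Scan

The rule in Theorem 1 comes with no bound on the number of measurements. We now give an explicit rule that does.

**Scan strategy:** Work in normalized units. If $\bar\alpha>\pi/2$, use only a subarc of angle $\pi/2$. Fix $\lambda\in(0,1/4)$ and set
$$
t_0=(1-\lambda)a,\qquad h_1=\lambda^2a,\qquad h_2=\lambda a,\qquad c_j=\cos h_j,\qquad s_j=\sin h_j .
$$
At each of the eight bearings $\pm t_0\pm h_j$, let $\hat f$ be the average of $k$ measurements. For $t=\pm t_0$, form
$$
D_j(t)=\frac{\hat f(t+h_j)-\hat f(t-h_j)}{2s_j},
$$
and obtain $\hat g$ from the two equations
$$
\boxed{\varphi'(t)^\top\hat g=\frac{c_1D_2(t)-c_2D_1(t)}{c_1-c_2},\qquad t=\pm t_0.}\tag{16}
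$$
Decide as in Theorem 1, taking for $\mathcal C$ the disk of radius $(1-\eta)\varepsilon/2$ about $\hat g$. ▲

Each equation in (16) extrapolates the slopes along two parallel chords to the robot center. In the original units, define
$$
n_*:=1+\frac{\sigma^2\log(1/\delta)}{(1-\eta)^2\varepsilon^2\rho^2\,\bar\alpha^8}.
$$

**Theorem 4 (Number of measurements).** *Let Assumptions 1 and 2 hold.*

*(a) For every $K>4/3$ there are $\lambda,\mu_K,C_K>0$ with the following property. If $\mu\le\mu_K$ and $\bar\alpha\ge K\mu$, the eight-bearing rule is reliable for some $k$ with $8k\le C_Kn_*$.*

*(b) For every $\bar\alpha$, the number $n$ of measurements of any reliable rule satisfies $\sup_F\mathbb E_F\,n\ge n_*/4$.*

*Proof.* (a) By decreasing $\mu_K$ and increasing $C_K$, we may assume that $\bar\alpha\le\pi/2$. First suppose that there is no noise. The chord used by $D_j$ has endpoints $c_jN\pm s_jT$, so $|D_j-F_T(c_jN)|\le s_j^2/6$. The right side of (16) therefore differs from $T^\top\tilde g(t)$ by at most
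$$
e_0=\frac{c_1s_2^2+c_2s_1^2}{6(c_1-c_2)}=\frac{1+\lambda^2}{3(1-\lambda^2)}+O_\lambda(a^2),
$$
where
$$
\tilde g(t)=\frac{c_1\nabla F(c_2N)-c_2\nabla F(c_1N)}{c_1-c_2}=\frac{c_1c_2}{c_1-c_2}\int_{c_2}^{c_1}W(sN)\,\frac{ds}{s^2}.
$$
The last expression is a weighted mean of $W$. By Lemma 1, $\|\tilde g(0)-g\|\le1/2$ and $\|\tilde g(\pm t_0)-\tilde g(0)\|\le t_0$.

Since $t_0\le\pi/4$, the two inequalities $|\varphi'(\pm t_0)^\top v|\le e$ imply $\|v\|\le e/\sin t_0$. Apply this to $v=\hat g-\tilde g(0)$:
$$
\|\hat g-g\|\le\frac{e_0+t_0}{\sin t_0}+\frac12\le\frac{K_\lambda}{2\bar\alpha}+C_\lambda,\qquad K_\lambda=\frac{4(1+\lambda^2)}{3(1-\lambda^2)(1-\lambda)}.
$$

The weights on the right of (16) are $O_\lambda(\bar\alpha^{-3})$. By the Gaussian tail bound, with probability at least $1-\delta$ the noise adds at most
$$
C_\lambda'\,\sigma\bar\alpha^{-4}\sqrt{\log(1/\delta)/k}
$$
to the error.

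Choose $\lambda$ with $K_\lambda<K$, and put $\chi=1-K_\lambda/K$. Then $K_\lambda/(2\bar\alpha)\le(1-\chi)/(2\mu)$. For small $\mu$, we have $C_\lambda\le\chi/(4\mu)$. The noise term is at most $\chi/(4\mu)$ for some $k=O_K(n_*)$. The total error is then at most $1/(2\mu)=(1-\eta)\varepsilon/2$. Hence $g\in\mathcal C$, and the decision is correct.

(b) Take $\Delta>(1-\eta)\varepsilon$ and $c\in[0,\eta\varepsilon)$ with $c+\Delta>\varepsilon$. Consider
$$
F_0=cx,\qquad F_1=cx-\tfrac12\Delta(1-x)^2 .
$$
Stopping is the only correct decision for $F_0$ and is incorrect for $F_1$. In particular, a reliable rule has $\mathbb P(n=0)\le2\delta$, so $\mathbb E\,n\ge1/2$. This settles the case $\sigma=0$.

Let $\sigma>0$. On the arc, $|F_1-F_0|\le\Delta\bar\alpha^4/128$. Each measurement thus contributes relative entropy at most $\Delta^2\bar\alpha^8/(2^{15}\sigma^2)$. The chain rule and data processing, as in the standard sequential argument (see [15]), give
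$$
\mathbb E_{F_0}n\cdot\frac{\Delta^2\bar\alpha^8}{2^{15}\sigma^2}\ge(1-2\delta)\log\frac{1-\delta}\delta .
$$
Let $\Delta\downarrow(1-\eta)\varepsilon$ and restore the units:
$$
\sup_F\mathbb E_F\,n\ge\frac{2^{15}\sigma^2(1-2\delta)}{(1-\eta)^2\varepsilon^2\rho^2\bar\alpha^8}\log\frac{1-\delta}\delta.\tag{17}
$$
For $\delta\le1/4$, we have $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta$. Averaging (17) with $\mathbb E\,n\ge1/2$ proves the claim. ∎

A short scan therefore amplifies measurement noise by $\bar\alpha^{-4}$, but amplifies the Taylor remainder only by $\bar\alpha^{-1}$. The confidence set in [1] treats the remainder as an arbitrary bounded disturbance, which accounts for the difference between (13) and (15).

## VI. Numerical Example

We evaluate the explicit bounds, for the class in Assumption 1, at the parameters used in [1]. These are $\rho=3$, $M_3\approx5.28\times10^{-4}$, $\varepsilon=0.06$, and $\eta=0.3$, so that $\mu\approx0.113$. Proposition 1 and Theorem 1 give
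$$
8.4^\circ\le\alpha^\star\le13.4^\circ .
$$
By (15), the termination condition of [1] needs more than $100^\circ$, however many measurements are taken.

Operating near $\alpha^\star$ is expensive when the sensor is noisy. With $\sigma=5\times10^{-4}$ and $\delta=0.05$, (17) shows that a reliable scan of $13.4^\circ$ needs more than $10^5$ expected measurements in the worst case. For these parameters, the practical limit on the scan angle is set by noise rather than by the third derivative.

## VII. Conclusion

For fields known only through a third-derivative bound, we found the gradient resolution of a circular scan to two terms, for both short and nearly complete arcs. This gives the shortest reliable scan in both limits and the exact range of tolerances for which a partial scan suffices. At intermediate angles we have bounds but no closed form. The lower bounds concern a single prescribed arc. Data retained from earlier scans, or a sufficiently small known bound on the Hessian, may allow shorter scans.
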